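# Attainable Granger causality curves and worst-case sampling distortion for bivariate continuous-time processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Granger causality between two recorded signals depends on the interval Δ at which they are sampled. Barnett and Seth calculated this dependence for a continuous-time autoregression with a single delay, found "black spots" at which a real connection almost disappears, and recommended scanning over sampling rates. Here we ask what such a scan can show for general bivariate stationary Gaussian processes.

We prove that every continuous nonnegative curve on $[0,\infty)$ that vanishes at infinity is a uniform limit of curves of Granger causality per unit time. A pair of such curves, one for each direction, can be approximated with negligible instantaneous causality if and only if their sum does not increase under integer downsampling. If the reverse curve starts at zero, a strictly one-way system with uncorrelated noise and an arbitrarily long delay suffices.

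We then consider processes which differ from two independent Ornstein–Uhlenbeck processes only below a frequency Ω, with coherence bounded away from one and power between 1 and κ times the background. For $\Omega\Delta\le1$, the worst-case error caused by sampling, relative to the largest rate possible in the class, has exact order $\min\{1,\Omega\Delta+(\Omega\Delta)^2\log\kappa\}$. For large κ, the causal direction can be almost entirely reversed at sampling rates up to order $\sqrt{\log\kappa}$ times the Nyquist rate of the band.

## 1 Introduction

Neural activity unfolds in continuous time, but it reaches the analyst as a sequence of regularly spaced samples. Granger causality, or GC (Granger, 1969; Geweke, 1982), is computed from these samples. Each pair of signals therefore has a whole curve of GC values in each direction, indexed by the sampling interval Δ.

That these curves can mislead has long been known. Sims (1971) showed that a one-sided lag distribution in continuous time generally becomes two-sided after sampling. Comte and Renault (1996) and Anderson et al. (2019) studied when sampling creates spurious causality, and Solo (2016) gave numerical examples in which downsampling changes the apparent direction. Zhou et al. (2014) found curves which oscillate with Δ.

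Barnett and Seth (2017) developed GC for continuous-time vector autoregressive (CTVAR) processes with distributed lags, and solved a minimal example with one delay τ. Its curve oscillates near $\Delta=\tau,\tau/2,\tau/3,\dots$, producing black spots and sweet spots for detection. They conjectured that such phenomena generalise, and expected distributed delays to smear the oscillations. They advised trying a range of sampling rates, guided by the time scales of the system.

Two questions follow:

1. Which shapes can the curves take? In particular, must they become informative once Δ is far below the causal delay?
2. How fast must one sample to be sure of the continuous-time value? Butler et al. (2026) ask, in this spirit, whether there is a "causal Nyquist rate".

### 1.1 Contributions of this study

We work with GC per unit time. For a recording of fixed duration, this quantity determines the noncentrality parameter of the usual $\chi^2$ test.

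Theorem 1 answers the first question, up to uniform approximation over all $\Delta>0$, for continuous curves vanishing at infinity. A single curve is constrained only by nonnegativity. A pair of curves with negligible instantaneous causality is constrained only by the data-processing inequality for its sum. For example, a one-way connection can appear at almost full strength on one compact set of sampling intervals, and almost wholly reversed on any disjoint compact set.

Theorem 2 answers the second question, with matching upper and lower bounds, for band-limited departures from an Ornstein–Uhlenbeck background with coherence bounded away from one. The required sampling rate depends on the dynamic range κ of the spectrum as well as on the bandwidth, and grows as $\sqrt{\log\kappa}$.

Both results come from one mechanism. Minimum-phase filters with the same gain have different phases in continuous and in discrete time. The difference acts as a delay between the two channels, and its dependence on Δ can be designed almost at will.

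### 1.2 Organisation

Section 2 gives three estimates for discrete-time GC. Section 3 calculates the phase introduced by subsampling. Sections 4 and 5 state and prove the two theorems, and Section 6 discusses them. Technical arguments are placed in the Appendices.

### 1.3 Notation and conventions

$X$ and $Y$ are real, scalar, zero-mean, jointly stationary Gaussian processes, with joint autocovariance $\Gamma(t)$ and cross-power spectral density (CPSD) $S(\omega)=\int\Gamma(t)e^{-i\omega t}dt$. A delay τ thus has transfer function $e^{-i\omega\tau}$. Spectra and transfer functions are *conjugate-symmetric*: $K(-\omega)=\overline{K(\omega)}$. Matrix inequalities refer to the positive-semidefinite order.

Put $s_0(\omega)=1/(1+\omega^2)$. We call $S$ *regular* if it is continuous and lies between two positive constant multiples of $s_0I$. The Δ-subsampled process then has the continuous, positive-definite CPSD

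$$S^\Delta(\omega)=\sum_{n\in\mathbb Z}S(\omega+2\pi n/\Delta),\qquad \omega\in\mathbb T_\Delta=[-\pi/\Delta,\pi/\Delta).$$

We use the same superscript for scalar spectra.

A CTVAR process $\mathbf Z=(X,Y)^\top$ satisfies

$$d\mathbf Z(t)=\int_0^\infty A(u)\mathbf Z(t-u)\,du\,dt+d\mathbf W(t),$$

where the Wiener process $\mathbf W$ has intensity Σ and the kernel $A$ may contain delta functions. Its CPSD is $\Psi(i\omega)\Sigma\Psi(i\omega)^*$, where $\Psi(\zeta)^{-1}=\zeta I-\int_0^\infty A(u)e^{-\zeta u}du$. All our CTVARs are stable and minimum phase, meaning that Ψ is finite and invertible on $\operatorname{Re}\zeta\ge0$.

We call a CTVAR *one-way with delay τ* if $\Sigma=I$, $A_{yx}\equiv0$, and $A_{xy}(u)=0$ for $u<\tau$. In that case $Y$ is autonomous, and continuous-time GC from $X$ to $Y$ vanishes at every prediction horizon.

We write $a\asymp b$ if $a/b$ lies between positive constants, and $O_\gamma$ for a bound whose constant depends only on γ. For standard facts on prediction and on minimum-phase (outer) functions see Rozanov (1967) and Koosis (1998).

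## 2 Granger causality rates in discrete time

Consider a discrete-time pair with time step Δ, whose CPSD $S^\Delta$ is bounded and uniformly positive-definite. Let $V$ be the covariance matrix of its one-step prediction errors. Let $V'_{xx},V'_{yy}$ be the error variances when each component is predicted from its own past. The Kolmogorov–Szegő formula reads

$$\log\det V=\frac{\Delta}{2\pi}\int_{\mathbb T_\Delta}\log\det(S^\Delta/\Delta)\,d\omega, \tag{1}$$

and holds likewise for scalar processes. Geweke's measures per unit time are

$$r_{Y\to X}=\frac1\Delta\log\frac{V'_{xx}}{V_{xx}},\qquad r_{X\to Y}=\frac1\Delta\log\frac{V'_{yy}}{V_{yy}},\qquad r_{X\cdot Y}=\frac1\Delta\log\frac{V_{xx}V_{yy}}{\det V}.$$

All three are nonnegative. The last is the instantaneous causality rate.

Let $\psi_x,\psi_y$ be the minimum-phase factors of $S^\Delta_{xx},S^\Delta_{yy}$. Following Pierce and Haugh (1977), we whiten each component separately. This gives unit-variance white sequences ξ and η, with the same pasts as $X$ and $Y$ respectively, and hence with the same three rates. Their cross-spectrum is $\Delta C$, where

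$$C=\frac{S^\Delta_{xy}}{\psi_x\overline{\psi_y}}$$

is the *innovation coherency*. Exchanging $X$ and $Y$ conjugates $C$. Define

$$\mathcal I(E)=-\frac1{2\pi}\int_E\log(1-|C|^2)\,d\omega.$$

Then (1) gives Geweke's decomposition

$$r_{Y\to X}+r_{X\to Y}+r_{X\cdot Y}=\mathcal I(\mathbb T_\Delta)=:r_{\rm tot}. \tag{2}$$

**Lemma 1 (perturbation).** *Suppose that $e^{-\beta}S^\Delta\le\tilde S^\Delta\le e^{\beta}S^\Delta$, where $\beta(\omega)\ge0$ is bounded and even. Then each of the three rates differs between the two processes by at most $\frac2\pi\int_{\mathbb T_\Delta}\beta\,d\omega$.*

*Proof.* Prediction error variances are infima of quadratic forms in the CPSD, so $V$, $V'_{xx}$ and $V'_{yy}$ are monotone in it. Multiplying the CPSD by $e^{\pm\beta}$ amounts to applying one scalar minimum-phase filter to both components. This multiplies $V,V'_{xx},V'_{yy}$ by $e^{\pm b}$, where $b=\frac\Delta{2\pi}\int\beta$. Each rate therefore changes by at most $4b/\Delta$. ∎

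The next lemma says that the information in a frequency band is assigned to one direction when $C$ has a large group delay on that band. It is proved in Appendix A.

**Lemma 2 (large delay).** *Let $\Delta\le1$, and suppose that $C$ vanishes outside $[-1,1]$ and $|C|\le\gamma<1$. Let $E=-E\subset[-1,1]$ be a union of at most two intervals. Suppose that on $E$ we have $C=\alpha e^{-i\phi}$, with α smooth, φ smooth and real, and*

$$|\alpha'|\le B,\qquad \phi'\ge\sigma\ge1,\qquad|\phi''|\le B\sigma.$$

*Then*

$$r_{Y\to X}\ge\mathcal I(E)-\frac{2(1+B)}{(1-\gamma^2)\sqrt\sigma}.$$

*If instead $\phi'\le-\sigma$, the same bound holds for $r_{X\to Y}$.*

Our third estimate, proved in Appendix B, shows that for band-limited $C$ and small Δ the rates depend on Δ almost only through $C$.

**Lemma 3 (fine sampling).** *There is a real functional $\mathcal R$, independent of Δ, with the following properties. Let $C,\tilde C$ be measurable, conjugate-symmetric, supported in $[-1,1]$ and bounded by $\gamma<1$. Then $\mathcal R[C]-\mathcal R[\tilde C]=O_\gamma(\|C-\tilde C\|_\infty)$. Moreover, any pair with time step $\Delta\le1$ and innovation coherency $C$ has*

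$$r_{Y\to X}=\mathcal R[C]+O_\gamma(\Delta),\qquad r_{X\to Y}=\mathcal R[\bar C]+O_\gamma(\Delta).$$

## 3 Subsampling a filtered continuous-time process

For a process with regular CPSD, we write $r_{Y\to X}(\Delta)$, and so on, for the rates of its Δ-subsampling. Barnett and Seth (2017) identify their zero-horizon GC rate with

$$R_{Y\to X}=\lim_{\Delta\to0}r_{Y\to X}(\Delta).$$

We take this limit as the definition.

Say that $\tilde S$ is *ε-close* to $S$ if $e^{-\varepsilon s_0}S\le\tilde S\le e^{\varepsilon s_0}S$. Since $s_0$ decreases with $|\omega|$, the same inequalities then hold for the subsampled CPSDs on $\mathbb T_\Delta$. By Lemma 1,

$$\text{the three rates of } S \text{ and of } \tilde S \text{ differ by at most } 2\varepsilon \text{ each, for every } \Delta>0. \tag{3}$$

The total rate is twice the mutual information rate, so it obeys a data-processing inequality. We include a direct proof of this standard fact.

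**Lemma 4.** *$r_{\rm tot}(k\Delta)\le r_{\rm tot}(\Delta)$ for every integer $k\ge1$.*

*Proof.* We have $S^{k\Delta}(\omega)=\sum_{j=0}^{k-1}S^\Delta(\omega+2\pi j/(k\Delta))$. By the Cauchy–Schwarz inequality, the coherence $|C|$ of this sum is at most the largest coherence of its terms. Hence $-\log(1-|C|^2)$ for the sum is at most the sum of that quantity over the terms. Integrate over $\mathbb T_{k\Delta}$. ∎

### 3.1 The phase introduced by subsampling

Let ℓ be real, bounded, even and supported in $[-1,1]$, and let $0<\Delta\le1$. The minimum-phase filter with gain $e^\ell$ is $\exp(\ell-i\theta_0\ell)$ in continuous time and $\exp(\ell-i\theta_\Delta\ell)$ in discrete time. The phases are the principal-value integrals

$$\theta_0\ell(\omega)=\frac1\pi\int\frac{\ell(\nu)}{\omega-\nu}\,d\nu,\qquad \theta_\Delta\ell(\omega)=\frac1\pi\int\ell(\nu)\,\frac\Delta2\cot\frac{\Delta(\omega-\nu)}2\,d\nu.$$

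Their difference $D_\Delta=\theta_0-\theta_\Delta$ is given on $[-1,1]$ by

$$D_\Delta\ell(\omega)=\frac1\pi\int\ell(\nu)\,w_\Delta(\omega-\nu)\,d\nu,\qquad w_\Delta(\nu)=\frac1\nu-\frac\Delta2\cot\frac{\Delta\nu}2=\sum_{n\ge1}c_n\Delta^{2n}\nu^{2n-1}. \tag{4}$$

Here $c_n=2\sum_{k\ge1}(2\pi k)^{-2n}>0$, so $c_1=1/12$, and the series converges for $|\Delta\nu|<2\pi$. Thus $D_\Delta\ell$ is odd and smooth on $[-1,1]$. It and each of its derivatives are $O(\Delta^2\|\ell\|_\infty)$ there.

The slope of $D_\Delta\ell$ is a delay that discrete-time whitening fails to remove. Its dependence on Δ is essentially unrestricted.

**Lemma 5.** *As ℓ ranges over smooth even functions supported in $\frac12\le|\nu|\le1$, the functions $\Delta\mapsto(D_\Delta\ell)'(0)$ are dense in $\{h\in C[0,1]:h(0)=0\}$.*

*Proof.* We use a duality argument of Runge type. Let μ be a finite signed measure on $[0,1]$ which annihilates all these functions. By (4), the even function

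$$\nu\mapsto\sum_{n\ge1}(2n-1)c_n\nu^{2n-2}\int\Delta^{2n}\,d\mu(\Delta)$$

integrates to zero against every admissible ℓ. It is analytic for $|\nu|<2\pi$ and vanishes on $(\frac12,1)$, so $\int\Delta^{2n}d\mu=0$ for all $n\ge1$. By the Weierstrass theorem in the variable $\Delta^2$, the measure μ annihilates every continuous $h$ with $h(0)=0$. The Hahn–Banach theorem completes the proof. ∎

### 3.2 A family of models

All our examples start from a CPSD of the form

$$S=sJ,\qquad J=G\begin{bmatrix}1&K\\ \bar K&1\end{bmatrix}G^*,\qquad G=\operatorname{diag}(G_x,G_y),\qquad G_j=\exp(\ell_j-i\theta_0\ell_j). \tag{5}$$

Here $0<s\le s_0$ is even, $|K|\le\gamma<1$, and $\ell_x,\ell_y\ge0$ are even and bounded. The functions $K,\ell_x,\ell_y$ are supported in $[-1,1]$. Thus (5) describes two signals with the same spectrum $s$ and coherency $K$, each passed through its own causal, invertible filter.

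Outside $[-1,1]$ we have $J=I$. For $\Delta\le1$ and $\omega\in\mathbb T_\Delta$, it follows that

$$S^\Delta=sJ+aI,\qquad 0\le a=s^\Delta-s\le\sum_{n\ne0}\frac{\Delta^2}{\pi^2(2|n|-1)^2}=\frac{\Delta^2}4. \tag{6}$$

## 4 Attainable Granger causality curves

**Theorem 1.** *Let $f,g:[0,\infty)\to[0,\infty)$ be continuous and tend to zero at infinity. The following are equivalent.*

*(i) $f(k\Delta)+g(k\Delta)\le f(\Delta)+g(\Delta)$ for all $\Delta>0$ and all integers $k\ge1$.*

*(ii) For every $\varepsilon>0$ there is a bivariate process with regular CPSD such that*

$$|r_{Y\to X}(\Delta)-f(\Delta)|+|r_{X\to Y}(\Delta)-g(\Delta)|+r_{X\cdot Y}(\Delta)\le\varepsilon\quad\text{for all }\Delta>0. \tag{7}$$

*The process in (ii) may be chosen to be a CTVAR with $\Sigma=I$ and rational Ψ. If $g(0)=0$, it may instead be chosen to be a one-way CTVAR with any prescribed delay $\tau\ge0$.*

**Corollary.** *Fix $\tau\ge0$, and let $h\ge0$ be continuous on $[0,\infty)$ and tend to zero at infinity.*

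*(a) $h$ is a uniform limit of curves $r_{Y\to X}$ of bivariate CTVARs.*

*(b) If $h(0)=0$, then $h$ is a uniform limit of the spurious curves $r_{X\to Y}$ of one-way CTVARs with delay τ.*

*(c) Let $\mathcal U,\mathcal V\subset(0,\infty)$ be disjoint compact sets, and let $R,\varepsilon>0$. There is a one-way CTVAR with delay τ for which $(r_{Y\to X},r_{X\to Y},r_{X\cdot Y})$ is within ε of $(R,0,0)$ on $\mathcal U$ and near $\Delta=0$, and within ε of $(0,R,0)$ on $\mathcal V$.*

*Proof of the Corollary.* For (a) and (b), let $m(\Delta)=\sup_{u\ge\Delta}h(u)$ and take $m-h$ as the other curve. For (c), take a continuous nonincreasing $m$ of compact support, equal to $R$ on an interval containing $0$, $\mathcal U$ and $\mathcal V$. Take a continuous $p$ with values in $[0,1]$, equal to 1 on $\mathcal U$ and near 0, and equal to 0 on $\mathcal V$. Put $f=pm$ and $g=(1-p)m$. ∎

That (ii) implies (i) follows from (2) and Lemma 4. For the converse, we use the common spectrum $s$ in (5) to set the total rate, and the filters $G_x,G_y$ to divide it between the two directions.

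### 4.1 Reduction to a smooth total rate

Assume (i), and put $m=f+g$. Since $m(\Delta)\le m(\Delta/k)\to m(0)$, we have $m\le m(0)$. For small $\varepsilon_0>0$, put $p=(f+\varepsilon_0)/(m+\varepsilon_0)$. Then $pm$ and $(1-p)m$ are within $\varepsilon_0$ of $f$ and $g$. Also $p(0)=1$ if $g(0)=0$.

Keeping $p$ fixed, replace $m$ by $\max\{0,\min\{m,m(0)-\varepsilon_0\}-\varepsilon_0\}$, and then mollify in the variable $\log\Delta$. Both operations preserve the inequalities $m(k\Delta)\le m(\Delta)$. With a narrow enough mollifier, they change $m$ by at most $3\varepsilon_0$.

After a change of time unit, we may therefore assume that:

- $f=pm$ and $g=(1-p)m$, where $p$ is continuous with values in $[0,1]$;
- $p(0)=1$ if a one-way process is required;
- $m$ is smooth, constant near 0, and zero on $[\frac12,\infty)$.

### 4.2 Setting the total rate

Let $q(\omega)=m(2\pi/|\omega|)$. This function is smooth, zero for $|\omega|\le4\pi$, and constant for large $|\omega|$. For $0<\delta\le\frac14$, put

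$$L=\pi/\delta,\qquad s=s_0e^{-Lq},\qquad\gamma=1-e^{-Lm(0)}.$$

We claim that

$$-\log\left[1-(\gamma s/s^\Delta)^2\right]=Lm(\Delta)+O(1)\qquad\text{for }|\omega|\le\delta,\ 0<\Delta\le1. \tag{8}$$

Here and in the rest of this subsection, implied constants depend only on $m$.

For $|\omega|\le\delta$ and $n\ne0$, the exponent $Lq(\omega+2\pi n/\Delta)$ differs from $Lm(\Delta/|n|)$ by at most $\pi\|q'\|_\infty$. Also $s_0(\omega+2\pi n/\Delta)\asymp\Delta^2/n^2$. The aliased power in (6) therefore satisfies

$$a\asymp\Delta^2\sum_{n\ge1}n^{-2}e^{-Lm(\Delta/n)}\asymp\Delta^2e^{-Lm(\Delta)}.$$

The last step uses hypothesis (i), in the form $m(\Delta/n)\ge m(\Delta)$. Since $s\asymp s^\Delta\asymp1$ for $|\omega|\le\delta$, we obtain

$$1-(\gamma s/s^\Delta)^2\asymp\frac{(1-\gamma)s+a}{s^\Delta}\asymp e^{-Lm(0)}+\Delta^2e^{-Lm(\Delta)}.$$

The right side is at most $2e^{-Lm(\Delta)}$. On an interval $[0,\Delta_0]$ where $m$ is constant, its first term equals $e^{-Lm(\Delta)}$. For $\Delta\ge\Delta_0$, its second term is at least $\Delta_0^2e^{-Lm(\Delta)}$. This proves (8).

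### 4.3 Setting the direction

Fix $0<\varepsilon<\frac12$. We choose ℓ, then δ, and finally a large parameter $M$.

By Lemma 5 there is a smooth even ℓ, supported in $\frac12\le|\nu|\le1$, with

$$\left|(D_\Delta\ell)'(0)-p(\Delta)^2+p(0)^2\right|\le\varepsilon^2/8\qquad(0<\Delta\le1).$$

Choose δ so small that the $O(1)$ term in (8) is at most $\varepsilon L$ in modulus. By (4), we may also require that $|(D_\Delta\ell)'(\omega)-(D_\Delta\ell)'(0)|\le\varepsilon^2/4$ for $|\omega|\le\delta$ and $\Delta\le1$. This fixes $s$ and γ.

Let $0\le\chi\le1$ be smooth and even, equal to 1 for $|\omega|\le(1-\varepsilon)\delta$ and to 0 for $|\omega|\ge\delta$. In (5), take

$$K=\gamma\chi e^{-iM\varphi},\qquad \varphi(\omega)=\Big(p(0)^2+\frac{\varepsilon^2}8\Big)\omega-\frac{\omega^3}{3\delta^2},\qquad \ell_x=M\max(\ell,0),\qquad\ell_y=M\max(-\ell,0). \tag{9}$$

The resulting CPSD is regular.

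We now calculate the innovation coherency for $\Delta\le1$. By (6), for $j=x,y$,

$$S^\Delta_{jj}=s^\Delta e^{2\ell_j+2b_j},\qquad e^{2b_j}=\frac{s+ae^{-2\ell_j}}{s+a}.$$

The function $b_j$ is supported in $\frac12\le|\omega|\le1$. On that set $s\ge\frac12$ and $a\le\frac14$, so $|b_j|\le\frac14$ for every $M$.

The factor $\psi_j$ is the product of the minimum-phase factor of $s^\Delta$ and the discrete-time minimum-phase filter with gain $e^{\ell_j+b_j}$. The first of these is common to both channels, so its phase cancels in $\psi_x\overline{\psi_y}$. Hence $C$ vanishes for $|\omega|\ge\delta$, and for $|\omega|\le\delta$,

$$C=\alpha e^{-iM\phi},\qquad \alpha=\gamma\chi\,\frac{s}{s^\Delta}\,e^{i\theta_\Delta(b_x-b_y)},\qquad\phi=\varphi+D_\Delta\ell. \tag{10}$$

On $[-\delta,\delta]$, the derivatives $\alpha'$ and $\phi''$ are bounded independently of Δ and $M$, for the following reasons:

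- $|s'|$ is at most a constant multiple of $s$. By summation, the same holds for $s^\Delta$, with the same constant.
- The kernel of $\theta_\Delta$ is evaluated only at $\frac14\le|\omega-\nu|\le\frac54$, where its derivative is bounded uniformly in $\Delta\le1$.
- The bound on $\phi''$ follows from (4).

Our choices of ℓ and δ give

$$\left|\phi'(\omega)-p(\Delta)^2+\omega^2/\delta^2\right|\le\varepsilon^2/2.$$

Write $p=p(\Delta)$ and $m=m(\Delta)$, and define the possibly empty sets

$$E_+=\{|\omega|\le(p-\varepsilon)\delta\},\qquad E_-=\{(p+\varepsilon)\delta\le|\omega|\le(1-\varepsilon)\delta\}.$$

On $E_\pm$ we have $\pm\phi'\ge\varepsilon^2/2$ and $\chi=1$. Since $L/2\pi=1/(2\delta)$, equations (8) and (10) give

$$\mathcal I(E_+)\ge(p-\varepsilon)m-\varepsilon,\qquad\mathcal I(E_-)\ge(1-p-2\varepsilon)m-\varepsilon,\qquad r_{\rm tot}\le m+\varepsilon.$$

Apply Lemma 2 to the phase $M\phi$ on $E_\pm$, with $\sigma=M\varepsilon^2/2$. The constants $B$ and γ are independent of Δ and $M$. For all sufficiently large $M$, and all $\Delta\le1$, we therefore have

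$$r_{Y\to X}\ge f-\varepsilon m-2\varepsilon,\qquad r_{X\to Y}\ge g-2\varepsilon m-2\varepsilon.$$

By (2), the three rates sum to at most $f+g+\varepsilon$. Hence the left side of (7) is at most $(9+6m(0))\varepsilon$ for $\Delta\le1$.

Any $\Delta>1$ is an integer multiple of some $\Delta'\in[\frac12,1]$, and $m(\Delta')=0$. Lemma 4 then gives $r_{\rm tot}(\Delta)\le\varepsilon$, while $f(\Delta)=g(\Delta)=0$. Since ε was arbitrary, (ii) follows.

Appendix C shows that, for large $M$, there are CTVARs of the two stated kinds whose CPSDs are ε-close to this one. By (3), this completes the proof of Theorem 1. ∎

## 5 Worst-case distortion for band-limited coupling

The processes of Section 4 have spectra with a very large dynamic range. We now bound that range and determine how much distortion remains possible.

For $\Omega>0$, $\kappa\ge1$ and $0<\gamma<1$, let $\mathcal B(\Omega,\kappa,\gamma)$ be the class of processes with CPSD $S=J/(\Omega^2+\omega^2)$, where $J$ is continuous and

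$$J(\omega)=I\ \text{ for }|\omega|\ge\Omega,\qquad 1\le J_{xx},J_{yy}\le\kappa,\qquad|J_{xy}|^2\le\gamma^2J_{xx}J_{yy}.$$

The Nyquist interval for this band is $\pi/\Omega$. For $\Omega\Delta\le1$, the subsampled coherence is supported in the band and is at most γ, so

$$r_{\rm tot}(\Delta)\le R_{\max}:=\frac\Omega\pi\log\frac1{1-\gamma^2}. \tag{11}$$

By (3) and Lemma 6 in Appendix C, the curves of each member of the class are uniform limits of those of rational CTVARs.

**Theorem 2.** *The limits $R_{Y\to X}$ and $R_{X\to Y}$ exist for every member of $\mathcal B=\mathcal B(\Omega,\kappa,\gamma)$.*

*(a) For $0<\Omega\Delta\le1$, with constants depending only on γ,*

$$\sup_{\mathcal B}\,\left|r_{Y\to X}(\Delta)-R_{Y\to X}\right|\ \asymp\ R_{\max}\,\min\{1,\ \Omega\Delta+(\Omega\Delta)^2\log\kappa\}.$$

*(b) For each $0<\varepsilon<1$ there is $N=N(\gamma,\varepsilon)\ge1$ with the following property. If $\Omega\Delta\le1/N$ and $(\Omega\Delta)^2\log\kappa\ge N$, then some member of $\mathcal B$ has*

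$$R_{Y\to X}\ge(1-\varepsilon)R_{\max}\qquad\text{and}\qquad r_{X\to Y}(\Delta)\ge(1-\varepsilon)R_{\max}.$$

In (b), it follows from (2) and (11) that $R_{X\to Y}$, $r_{Y\to X}(\Delta)$ and $r_{X\cdot Y}(\Delta)$ are each at most $\varepsilon R_{\max}$. Sampling thus keeps almost all the shared information, but assigns it to the wrong direction.

For the proof we choose the time unit so that $\Omega=1$. Implied constants may depend on γ, but not on κ or Δ.

### 5.1 The upper bound

Every member of $\mathcal B$ has the form (5), with $s=s_0$, $\ell_j=\frac12\log J_{jj}$ and $K=J_{xy}/(G_x\overline{G_y})$.

We compare $S^\Delta=s_0J+aI$ with $s_0^\Delta J$. The two agree outside $[-1,1]$. Inside, $J\ge(1-\gamma)I$ and $a/s_0\le\Delta^2/2$, so both lie between $s_0J$ and $\big(1+\frac{\Delta^2}{2(1-\gamma)}\big)s_0J$. By Lemma 1, their rates differ by $O_\gamma(\Delta^2)$.

The innovation coherency of $s_0^\Delta J$ is exactly

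$$K_\Delta=Ke^{-iD_\Delta(\ell_x-\ell_y)}.$$

Lemma 3 therefore gives

$$r_{Y\to X}(\Delta)=\mathcal R[K_\Delta]+O_\gamma(\Delta),\qquad r_{X\to Y}(\Delta)=\mathcal R[\overline{K_\Delta}]+O_\gamma(\Delta). \tag{12}$$

By (4), $\|K_\Delta-K\|_\infty=O(\Delta^2\log\kappa)$. Since $\mathcal R$ is Lipschitz, the limits exist, with $R_{Y\to X}=\mathcal R[K]$ and $R_{X\to Y}=\mathcal R[\bar K]$. The error at interval Δ is $O_\gamma(\Delta+\Delta^2\log\kappa)$. By (11) it is also at most $R_{\max}$. This proves the upper bound in (a).

### 5.2 Reversal of direction

Fix a smooth even $0\le\chi\le1$, supported in $[-1,1]$, with

$$-\frac1{2\pi}\int\log(1-\gamma^2\chi^2)\,d\omega\ge(1-\varepsilon/3)R_{\max}.$$

Fix $\Delta\le1$. Let $\Lambda(\nu)=\max(1-|\nu|,0)$ and $\vartheta=\Delta^{-2}D_\Delta\Lambda$. All coefficients in (4) are positive, so $\vartheta'\ge1/(12\pi)$ on $[-1,1]$. Also $|\vartheta''|$ is bounded there by an absolute constant. For real $y$, define

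$$\rho(y)=\mathcal R[\gamma\chi e^{-iy\vartheta}].$$

Consider a pair of white sequences with coherency $\gamma\chi e^{-iy\vartheta}$, and let their time step tend to zero with this coherency fixed. By Lemma 3, their directional rates tend to $\rho(y)$ and $\rho(-y)$. Lemma 2 and (2) then show that, for some $y_0=y_0(\gamma,\varepsilon)\ge1$ independent of Δ,

$$\rho(y)\ge(1-\varepsilon/2)R_{\max},\qquad\rho(-y)\le\varepsilon R_{\max}/2\qquad(y\ge y_0). \tag{13}$$

Now put $\mu=\frac12\Delta^2\log\kappa$. In (5), take $s=s_0$ and

$$K=\gamma\chi e^{-iy\vartheta},\qquad\ell_x=0,\qquad\ell_y=\tfrac12(\log\kappa)\Lambda.$$

Since Λ is Lipschitz, $G_y$ is continuous, and the process belongs to $\mathcal B$. It has $K_\Delta=\gamma\chi e^{-i(y-\mu)\vartheta}$, so (12) yields

$$R_{Y\to X}=\rho(y),\qquad r_{Y\to X}(\Delta)=\rho(y-\mu)+O_\gamma(\Delta),\qquad r_{X\to Y}(\Delta)=\rho(\mu-y)+O_\gamma(\Delta). \tag{14}$$

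Take $y=\mu/2$. If $N$ is large enough, then $\mu/2\ge y_0$ and the $O_\gamma(\Delta)$ terms are at most $\varepsilon R_{\max}/2$ in modulus. Part (b) follows from (13) and (14).

### 5.3 The lower bound

Let $\mathcal E$ be the supremum in (a), and use the construction above with $\varepsilon=\frac12$. If $\mu>0$, put $n=\lceil y_0/\mu\rceil$. By (13), $\rho(n\mu)-\rho(-n\mu)\ge R_{\max}/2$. One of the $2n$ intermediate steps therefore satisfies

$$\rho(j\mu)-\rho((j-1)\mu)\ge\frac{R_{\max}}{4n}.$$

Taking $y=j\mu$ in (14), we obtain positive constants $c,c'$, depending only on γ, such that

$$\mathcal E\ge c\min\{1,\Delta^2\log\kappa\}-c'\Delta. \tag{15}$$

This is trivial if $\mu=0$.

A second example supplies the term of order Δ. Take $\ell_x=\ell_y=0$ and $K=\gamma\chi$. This process is symmetric in $X$ and $Y$, so $2r_{Y\to X}=r_{\rm tot}-r_{X\cdot Y}$. Its innovation coherency $C=Ks_0/s_0^\Delta$ lies between $\frac23K$ and $K$, and tends to $K$ as $\Delta\to0$.

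The processes $X+Y$ and $X-Y$ are independent. By (1), their subsampled innovation variances $v_\pm$ satisfy $v_+/v_-=e^{\lambda\Delta}$, where

$$\lambda=\frac1{2\pi}\int\log\frac{1+C}{1-C}\,d\omega\asymp1.$$

Consequently

$$r_{X\cdot Y}=\frac1\Delta\log\frac{(v_++v_-)^2}{4v_+v_-}=\frac2\Delta\log\cosh\frac{\lambda\Delta}2\asymp\Delta.$$

It follows that $r_{\rm tot}$ tends to $2R_{Y\to X}$ as $\Delta\to0$. Since $C\le K$, it never exceeds that limit. Hence $R_{Y\to X}-r_{Y\to X}(\Delta)\ge\frac12r_{X\cdot Y}(\Delta)$, and so $\mathcal E\ge c''\Delta$ for some $c''=c''(\gamma)>0$.

Substituting this into (15) gives $(1+c'/c'')\mathcal E\ge c\min\{1,\Delta^2\log\kappa\}$. The two lower bounds together prove (a). ∎

## 6 Discussion

### 6.1 Relationship to previous work

Spurious causality, changes of direction and dips in detectability were all known from particular models (Sims, 1971; Zhou et al., 2014; Solo, 2016; Barnett and Seth, 2017). Theorem 1 determines, up to uniform approximation and with negligible instantaneous causality, which combinations of these effects can occur in one process across all sampling intervals.

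In particular, distributed delays need not smear black spots away. Barnett and Seth also tentatively suggested that bivariate CTVARs are immune to spurious causality. Sims's analysis already points the other way, and part (b) of the Corollary shows that the spurious curve can approximate any continuous nonnegative shape vanishing at zero and infinity.

That sampling can destroy the minimum-phase property is known from Åström et al. (1984). Reading direction from the phase slope of a coherency underlies the index of Nolte et al. (2008), and Lemma 2 gives a quantitative version of that intuition for Geweke's measures. We know of no earlier counterpart of Lemma 5, or of the $\sqrt{\log\kappa}$ threshold. Theorem 2 answers the question of Butler et al. (2026) for Geweke's measure on the class $\mathcal B$.

### 6.2 Implications for causal inference from recordings

A scan over sampling rates cannot by itself certify a direction. By part (c) of the Corollary, the rates can be nearly constant over any compact range of intervals and still point the wrong way throughout. This can happen with every interval far below the causal delay, and with negligible instantaneous causality to signal a problem.

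Within $\mathcal B$ the distortion has a simple description. Keep only the first term of (4) in (12). Then, up to an error $O_\gamma\big(\Omega[\Omega\Delta+(\Omega\Delta)^4\log\kappa]\big)$, the subsampled rate equals the continuous-time rate of the pair $X(t-\tau_\Delta),Y(t)$, where

$$\tau_\Delta=\frac{\Delta^2}{24\pi}\int_{-\Omega}^{\Omega}\log\frac{S_{xx}(\omega)}{S_{yy}(\omega)}\,d\omega.$$

The channel with more integrated log-power therefore appears to lag. This delay depends only on the two power spectra.

The reversal in Section 5.2 is produced by a causal, invertible filter on one channel, which leaves the continuous-time rates unchanged. Haemodynamic models are minimum phase over a wide range of parameters (Novelli et al., 2023). Our example shows that this property alone does not protect the direction once the output is sampled. We make no claim about the size of the effect for actual haemodynamic responses.

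### 6.3 Limitations and further questions

1. Our results concern population values for bivariate Gaussian processes. They do not address estimation error or conditional GC.
2. Theorem 1 gives approximation, not exact equality, and does not bound the order or dynamic range of the models. Theorem 2 is reassuring by comparison, since $\sqrt{\log\kappa}$ grows very slowly.
3. We have not characterised the attainable pairs of curves when instantaneous causality may be large.
4. Theorem 2 concerns the GC of the subsampled process. By (6), $S^\Delta$ determines $S$ within $\mathcal B$ when $\Omega\Delta\le1$, so the lower bound does not apply to methods that first reconstruct the continuous-time spectrum.

## Appendix A: Proof of Lemma 2

Give $L^2(\mathbb T_\Delta)$ the measure $d\omega/2\pi$. The functions $e_k=\sqrt\Delta\,e^{-ik\Delta\omega}$ form an orthonormal basis. Let $P_j$ be the orthogonal projection onto the closed span of $\{e_k:k\ge j\}$. Put

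$$H=P_1(C1_E),\qquad d=C1_E-H.$$

Then $H$ is a real, strictly causal filter. The process $\xi'=\xi-H\eta$ has spectrum $\Delta(1-|C|^2+|C-H|^2)$. Both $\xi'_0-\xi_0$ and the strict past of $\xi'$ lie in the closed span of the joint strict past of ξ and η. So the error in predicting $\xi_0$ from that joint past is at most the error in predicting $\xi'_0$ from its own past. By (1),

$$r_{Y\to X}\ge-\frac1{2\pi}\int_{\mathbb T_\Delta}\log\left(1-|C|^2+|C-H|^2\right)d\omega.$$

The argument of the logarithm is at most $(1-|C|^21_E)+2|C||d|+|d|^2$. We use $\log(b+b')\le\log b+b'/b$, together with $\|d\|\le\|C\|\le\pi^{-1/2}<\frac23$, to obtain

$$r_{Y\to X}\ge\mathcal I(E)-\frac{2\|d\|}{1-\gamma^2}.$$

For $k\ge0$, the phase $\phi+k\Delta\omega$ has derivative at least $\sigma+k\Delta$ on $E$. The set $E$ has at most four endpoints and length at most 2. One integration by parts therefore gives

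$$|\langle C1_E,e_{-k}\rangle|=\frac{\sqrt\Delta}{2\pi}\left|\int_E\alpha\, e^{-i(\phi+k\Delta\omega)}d\omega\right|\le\frac{\sqrt\Delta}{2\pi}\cdot\frac{4+2B+2B}{\sigma+k\Delta}.$$

Since $\sum_{k\ge0}\Delta(\sigma+k\Delta)^{-2}\le\Delta/\sigma^2+1/\sigma\le2/\sigma$, we get $\|d\|\le(1+B)/\sqrt\sigma$. This proves the first assertion. Exchanging $X$ and $Y$ proves the second. ∎

## Appendix B: Proof of Lemma 3

Keep the notation of Appendix A, and let functions act by multiplication. Regard $\mathsf T=P_1CP_0$ as an operator from the range of $P_0$ to that of $P_1$. Its norm is at most γ, and its matrix entries are

$$\langle Ce_j,e_k\rangle=\operatorname{cov}(\xi_{-j},\eta_{-k}),\qquad j\ge0,\ k\ge1.$$

Conditional on the strict past of η, the variables $\xi_0,\xi_{-1},\dots$ therefore have covariance operator $I-\mathsf T^*\mathsf T$. The conditional variance of one variable given the others is the reciprocal of the corresponding diagonal entry of the inverse covariance. Thus

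$$e^{\Delta r_{Y\to X}}=\langle(I-\mathsf T^*\mathsf T)^{-1}e_0,e_0\rangle.$$

Expanding the inverse, and using $\mathsf Te_0=\sqrt\Delta\,P_1C$, gives

$$\frac{e^{\Delta r_{Y\to X}}-1}{\Delta}=\sum_{n\ge0}\left\langle P_1(CP_0\bar CP_1)^nC,\,C\right\rangle. \tag{16}$$

Let $P$ be the orthogonal projection of $L^2(\mathbb R,d\omega/2\pi)$ onto the Fourier transforms of functions supported in $[0,\infty)$. Define

$$\mathcal R[C]=\sum_{n\ge0}\left\langle P(CP\bar CP)^nC,\,C\right\rangle. \tag{17}$$

The $n$th term is real and contains $2n+2$ factors $C$ or $\bar C$. Replacing these one at a time shows that $\mathcal R$ is Lipschitz, with constant at most $\sum_n(2n+2)\gamma^{2n+1}$.

Since $C$ is supported in $[-1,1]$, each projection in (16) and (17) may be replaced by its compression to $L^2[-1,1]$. By Abel summation, $P_0$ and $P$ are the strong limits, as $\lambda\downarrow0$, of the integral operators with kernels

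$$\frac{\Delta}{1-e^{-\Delta z}}\quad\text{and}\quad\frac1z,\qquad z=\lambda+i(\omega-\nu).$$

On $[-1,1]^2$, the difference of these kernels converges uniformly to $\Delta/2+iw_\Delta(\omega-\nu)$. The operator $P_0-P_1$ has constant kernel Δ. By (4), the compressions of $P_0$ and $P_1$ thus differ from that of $P$ by $O(\Delta)$ in norm.

All the compressions are contractions. Hence (16) differs from (17) by $O(\Delta)\sum_n(2n+1)\gamma^{2n+2}=O_\gamma(\Delta)$. Both series are $O_\gamma(1)$, so taking logarithms gives $r_{Y\to X}=\mathcal R[C]+O_\gamma(\Delta)$. The other direction follows by symmetry. ∎

## Appendix C: Realisation by CTVAR processes

The map $v=(1-\zeta)/(1+\zeta)$ takes the closed right half-plane, together with infinity, onto the closed unit disc. On the imaginary axis, $s_0=|1+v|^2/4$.

We use the matrix Fejér–Riesz theorem (see Ephremidze et al., 2009). It states that a matrix trigonometric polynomial which is positive-definite on the unit circle equals $\Pi\Pi^*$ there, for a matrix polynomial Π invertible on the closed disc. The factor Π is unique up to a constant unitary matrix on the right.

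**Lemma 6.** *Let $S=s_0(I+s_0Q)$ be a regular scalar or matrix CPSD, with $Q(\omega)\to0$ as $|\omega|\to\infty$. For every $\varepsilon'>0$ there is a CTVAR with $\Sigma=I$ and rational Ψ such that $\|\Psi\Psi^*-S\|\le\varepsilon's_0^2$ on the imaginary axis.*

*Proof.* As a function of $v$, $Q$ is continuous on the circle. Replace it by a Fejér mean $\tilde Q$ within $\varepsilon'$ of it, and accurate enough that $I+s_0\tilde Q$ is positive-definite. This trigonometric polynomial equals $I$ at $v=-1$, so we can factor it as $\Pi\Pi^*$ with $\Pi(-1)=I$. Conjugate symmetry and uniqueness imply that Π has real coefficients.

Put $\Psi(\zeta)=\Pi(v)/(1+\zeta)$. Then $\zeta I-\Psi^{-1}$ is rational, bounded at infinity, and has no poles in $\operatorname{Re}\zeta\ge0$. It is therefore the Laplace transform of a multiple of the delta function plus an exponentially decaying kernel. ∎

Since $S$ is regular, the CPSD $\Psi\Psi^*$ is ε-close to $S$ once $\varepsilon'$ is small enough.

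**The rational case.** Multiply the CPSD of Section 4, and with it $s$, by $e^{Lm(0)}$. This changes no rate, and makes $S=s_0I$ for large $|\omega|$. Lemma 6 now applies directly.

**The one-way case.** Keep this normalisation, and suppose that $p(0)=1$. Then the phase in (9) has $\varphi'\ge\varepsilon^2/8$ on the support of $K$. Define the real Schwartz function

$$k(u)=\frac1{2\pi}\int(1+i\omega)^2K(\omega)e^{i\omega u}\,d\omega.$$

For $u\le\tau$ and large $M$, the phase $M\varphi-\omega u$ has derivative at least a constant times $M+|u|$. Its higher derivatives are $O(M)$. Two integrations by parts give $k(u)=O((M+|u|)^{-2})$. Hence

$$\tilde K(\zeta)=(1+\zeta)^{-2}\int_\tau^\infty k(u)e^{-\zeta u}\,du$$

satisfies $|\tilde K(i\omega)-K(\omega)|=O(s_0(\omega)/M)$.

Let $\tilde S$ be obtained from (5) by replacing $K$ with $\tilde K$. The middle matrix in (5) is at least $(1-\gamma)I$, and γ does not depend on $M$. Congruence by $G$ preserves matrix inequalities. So $\tilde S$ is $O(1/M)$-close to $S$, however large the gains in $G$. Fix $M$ large enough for Section 4.3 and for $\tilde S$ to be $\varepsilon/2$-close to $S$.

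The CPSD $\tilde S$ is that of a pair $(UY+N,\,Y)$, with $N$ independent of $Y$ and

$$U=\tilde KG_x/G_y,\qquad S_Y=s|G_y|^2,\qquad S_N=s|G_x|^2(1-|\tilde K|^2).$$

Lemma 6 applies to $S_Y$ and $S_N$, and gives rational factors $\Psi_Y,\Psi_N$ with accuracy $\varepsilon'$.

Because $\ell_x,\ell_y$ are Lipschitz with compact support, the functions $G_x^{\pm1},G_y^{\pm1}$ are holomorphic in the right half-plane and continuous on its closure, including infinity. The same is then true of $(1+\zeta)^2e^{\tau\zeta}U$. This function can therefore be approximated uniformly, to within $\varepsilon'$, by a real polynomial $\Pi_0(v)$. Put $U_0=\Pi_0(v)/(1+\zeta)^2$ and

$$\Psi=\begin{bmatrix}\Psi_N&e^{-\tau\zeta}U_0\Psi_Y\\0&\Psi_Y\end{bmatrix},\qquad\Psi^{-1}=\begin{bmatrix}1/\Psi_N&-e^{-\tau\zeta}U_0/\Psi_N\\0&1/\Psi_Y\end{bmatrix}.$$

The rational function $U_0/\Psi_N$ vanishes at infinity and has no poles in $\operatorname{Re}\zeta\ge0$. So Ψ, with $\Sigma=I$, defines a one-way CTVAR with delay τ. Finally, $\|\Psi\Psi^*-\tilde S\|=O(\varepsilon's_0^2)$. For small enough $\varepsilon'$, its CPSD is therefore ε-close to $S$, as required. ∎
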